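\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\curl}{\operatorname{curl}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Local stabilization of a fluid-structure interaction problem by proportional output feedback with an arbitrary time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

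\begin{document}
\maketitle

\begin{abstract}
A three-dimensional Navier-Stokes fluid is coupled to a damped plate under Navier slip conditions, and is controlled on a small part of a wall with positive friction. For any known constant delay and any decay rate, we stabilize locally every sufficiently regular stationary state by applying a constant matrix to finitely many delayed measurements. Neither a predictor nor an observer is used. The measurements are averages of the plate displacement and of the fluid velocity. If the stationary velocity is real analytic, the velocity needs to be measured only in an arbitrarily small open set. The same results hold for the Navier-Stokes system in a smooth bounded three-dimensional domain. The main tool is a theorem on parabolic systems that satisfy the Fattorini-Hautus criterion at every eigenvalue and a Weyl law of exponent at least one. It requires neither normality nor bounded multiplicities, and it covers systems for which no bounded number of actuators can handle all delays by constant gains.
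\end{abstract}

\tableofcontents

\section{Introduction}
A viscous incompressible fluid fills a periodic channel whose lid is an elastic plate. We act on a small part of the bottom, and each measurement becomes available only after a time $t_0$. We ask whether a stationary state can be stabilized by the simplest possible law: a constant matrix applied to the delayed measurements. We first describe the model, which is that of Djebour \cite{Dj}.

Let $\omega=(\R/L_1\mathbb{Z})\times(\R/L_2\mathbb{Z})$ and $\Gamma_0=\omega\times\{0\}$. For $\eta:\omega\to(-1,\infty)$, let $\Gamma(\eta)$ be the graph of $1+\eta$, and let $\Omega(\eta)$ be the domain between $\Gamma_0$ and $\Gamma(\eta)$. The velocity $U$, the pressure $P$ and the displacement $\eta$, which has zero mean, satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{rl}
\partial_tU+(U\cdot\nabla)U-\nabla\cdot\TT(U,P)=f^S,\quad \nabla\cdot U=0&\text{in }\Omega(\eta(t)),\\
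\partial_{tt}\eta+\alpha\Delta^2\eta-\delta\Delta\partial_t\eta=M\big(h^S-\sqrt{1+|\nabla\eta|^2}\,\TT(U,P)n\cdot e_3\big)&\text{in }\omega,
\end{array}\right.
\end{equation}
with the Navier conditions
\begin{equation}\label{bc}
\left\{\begin{array}{rl}
(U-\MM v)\cdot n=0,\quad [2\nu D(U)n+\beta_1(U-\MM v)]_\tau=0&\text{on }\Gamma_0,\\
(U-\partial_t\eta\, e_3)\cdot n=0,\quad [2\nu D(U)n+\beta_2(U-\partial_t\eta\, e_3)]_\tau=0&\text{on }\Gamma(\eta(t)).
\end{array}\right.
\end{equation}
Here $D(U)$ is the symmetric gradient, $\TT(U,P)=2\nu D(U)-PI_3$, $n$ is the unit exterior normal, and $[\cdot]_\tau$ is the tangential part. The operator $M$ is the orthogonal projection onto the space $L^2_0(\omega)$ of functions with zero mean. The constants satisfy $\nu,\alpha,\delta,\beta_1>0$ and $\beta_2\geq0$. The control $v(t)\in\UU=[H^{3/2}(\Gamma_0)]^3$ is localized by
\[
\MM v=mv-\Big(\int_{\Gamma_0}mv\cdot n\Big)mn,
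\]
where $m\in C^2(\Gamma_0)$ has integral $1$ and an arbitrarily small support.

We fix a stationary solution $(w^S,p^S,\eta^S)$ with $v=0$, set $\Omega=\Omega(\eta^S)$, and assume
\begin{equation}\label{reg}
\begin{gathered}
f^S\in[W^{2,\infty}(\omega\times\R)]^3,\quad h^S\in L^2(\omega),\quad 1+\eta^S>0,\\
(w^S,p^S,\eta^S)\in[W^{2,\infty}(\Omega)]^3\times W^{1,\infty}(\Omega)\times C^4(\omega).
\end{gathered}
\end{equation}

In \cite{Dj}, this state is stabilized by a feedback that acts on
\[
W(t-t_0)+\int_0^{t-t_0}\mathbf{K}(t-t_0,s)W(s)\,ds,
\]
where $W$ is the perturbation of the whole state and $\mathbf K$ is an operator-valued kernel. The integral is a predictor, obtained from the Artstein transform \cite{Art}. Predictors are the standard way to compensate a long input delay in an unstable parabolic system \cite{Krs,PT,DTV,Mun,KR}. When the state is only partly measured, an observer is usually added \cite{KBF}. There is a good reason for keeping a memory: if $a>0$ and $at_0\geq1$, no gain $k$ makes $z'=az+kz(t-t_0)$ exponentially stable \cite{Hay}. See \cite{MR} and \cite[Section 3]{KR} for related limitations. We show that for \eqref{sys}, \eqref{bc} both devices can be dispensed with, whatever the delay.

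To state the result, we fix a nonempty open set $\mathcal{O}\subset\Omega$ and two sequences, which do not depend on the delay:
\begin{itemize}
\item actuators $v_k\in\UU$, $k\geq1$, spanning a dense subspace of $\UU$;
\item sensors $(\psi_k,\zeta_k)\in[C_c^\infty(\mathcal{O})]^3\times L^2(\omega)$, $k\geq 1$, spanning a dense subspace of $[L^2(\mathcal{O})]^3\times L^2(\omega)$.
\end{itemize}
The measurements and the feedback are
\begin{gather}
y_k(t)=\int_{\mathcal{O}}(U(t)-w^S)\cdot\psi_k+\int_\omega(\eta(t)-\eta^S)\zeta_k,\label{meas}\\
v(t)=\chi(t)\sum_{j,k=1}^NK_{jk}\,y_k(t-t_0)\,v_j.\label{fb}
\end{gather}
The factor $\chi(t)=\min(1,\max(0,t-t_0))$ only switches the control on without a jump.

Solutions are compared with the stationary state in the fixed domain $\Omega$. We set
\begin{equation}\label{chg}
\begin{gathered}
\xi=\eta-\eta^S,\qquad X(t,y)=y+\vartheta,\qquad \vartheta=\frac{y_3\,\xi}{1+\eta^S}\,e_3,\\
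u=(\operatorname{Cof}\nabla X)^*\,U\circ X-w^S,\qquad p=P\circ X-p^S.
\end{gathered}
\end{equation}
We write $f\in H^r_\gamma(E)$ if $e^{\gamma t}f\in H^r(0,\infty;E)$, and we define $L^2_\gamma(E)$ in the same way. Let
\[
\mathcal{X}_\gamma=\big[L^2_\gamma(H^2(\Omega))\cap H^1_\gamma(L^2(\Omega))\big]^3\times L^2_\gamma(H^1(\Omega)/\R)\times\big(L^2_\gamma(H^4(\omega))\cap H^2_\gamma(L^2_0(\omega))\big).
\]
Let $\mathcal{T}\xi$ be equal to $(M\xi)e_3$ on $\Gamma(\eta^S)$ and to $0$ on $\Gamma_0$. The state spaces are
\begin{gather*}
\mathcal{H}=[L^2(\Omega)]^3\times(H^2\cap L^2_0)(\omega)\times L^2_0(\omega),\\
\HH=\{(w,\xi_1,\xi_2)\in\mathcal{H}\ ;\ \nabla\cdot w=0,\ (w-\mathcal{T}\xi_2)\cdot n=0\text{ on }\partial\Omega\},\\
\VV=\HH\cap\big([H^1(\Omega)]^3\times H^3(\omega)\times H^1(\omega)\big).
\end{gather*}

\begin{Theorem}\label{main}
Assume $\beta_1>0$ and \eqref{reg}. Assume also that either $\mathcal{O}=\Omega$, or $w^S$ is real analytic in $\Omega$. For all $t_0>0$ and $\gamma>0$, there exist $N\geq1$, a real $N\times N$ matrix $K$ and $R,C>0$ with the following property. If $W^0=(u,\xi,\partial_t\xi)(0)$ belongs to $\VV$ and $\|W^0\|_\VV\leq R$, then \eqref{sys}, \eqref{bc}, \eqref{fb} has a global strong solution, and
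\[
\|(u,p,\xi)\|_{\mathcal{X}_\gamma}\leq C\|W^0\|_\VV .
\]
This solution is unique in a fixed neighborhood of $0$ in $\mathcal{X}_\gamma$.
\end{Theorem}

In particular, $(u,\xi,\partial_t\xi)(t)$ decays like $e^{-\gamma t}$ in $H^1\times H^3\times H^1$. Without a plate, all the sensors lie in $\mathcal{O}$.

\begin{Theorem}\label{ns}
Let $\Omega\subset\R^3$ be a smooth bounded connected open set, and let $w^S\in[W^{2,\infty}(\Omega)]^3$ be a stationary Navier-Stokes flow with force $f^S\in[L^2(\Omega)]^3$. Consider the Navier-Stokes system with this force and with $U=w^S+\MM v$ on $\partial\Omega$, where $\partial\Omega$ replaces $\Gamma_0$ in the definitions of $\MM$ and $\UU$. Delete the plate term in \eqref{meas}. Assume that either $\mathcal{O}=\Omega$, or $w^S$ is real analytic in $\Omega$. Then the conclusion of Theorem \ref{main} holds for $u=U-w^S$ and $p=P-p^S$, with $\VV=\{u\in[H^1_0(\Omega)]^3\ ;\ \nabla\cdot u=0\}$.
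\end{Theorem}

\begin{Remark}
The velocity $w^S$ is analytic in $\Omega$ as soon as $f^S$ is \cite{Mor}, for instance if $f^S$ is constant. The boundary need not be analytic. The theorems are qualitative: $N$, $K$ and $R$ depend on $t_0$ and $\gamma$, and we do not estimate them. We do not treat measurements taken only on the walls.
\end{Remark}

Fluid-beam systems were stabilized without delay, by state feedback, in \cite{Ray10,BT17}. Static feedback from partial measurements, also without delay, has been studied for parabolic equations in \cite{LT} and, with collocated sensors and actuators, in \cite{KMR}. The closest works are \cite{DTV,Dj}. From \cite{Dj} we take the functional setting, the unique continuation property and the estimates of the nonlinear terms, but not the feedback.

Our idea is to let the stable modes of the fluid store the information that a predictor would store. If the geometric multiplicities of the eigenvalues are bounded, the M\"untz theorem shows that the past of one input can be read in the state. We know of no such bound around a general flow. Moreover, when multiplicities grow, every bounded number of actuators may fail (Proposition \ref{sphere}). We therefore send the signal through a chain of $j$ actuators. This increases the delay to $jt_0$, but it gives access to $j$ Jordan blocks of each eigenvalue. By the Weyl law alone, the resulting accuracy is better than any exponential in $j$. It thus beats the growth of the unstable modes during the time $jt_0$. Two classical ideas of control theory enter the construction: the reduction of stabilization by a stable controller to the search for a function without zeros \cite{YBL}, and the chaining of inputs \cite{Hey}.

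The plan is as follows. Section \ref{s2} collects what we need about the system in the fixed domain. Section \ref{s3}, the core of the paper, treats abstract parabolic systems. In Section \ref{s4}, we prove a Weyl law for the fluid-structure operator and a unique continuation property at one instant, and we stabilize the linear system. Section \ref{s5} concludes by a fixed point.

\section{Change of variables}\label{s2}
Set $L^Su=-\nu\Delta u+(w^S\cdot\nabla)u+(u\cdot\nabla)w^S$. Let $\beta=\beta_1$ on $\Gamma_0$ and $\beta=\beta_2$ on $\Gamma(\eta^S)$. In the variables \eqref{chg}, the linearization of \eqref{sys}, \eqref{bc}, with sources $(f,g,h)$, is
\begin{equation}\label{lin}
\left\{\begin{array}{rl}
\partial_tu+L^Su+\nabla p-\nabla\cdot\mathcal{L}^1(\xi)+\mathcal{L}^2(\xi,\partial_t\xi)=f,\quad\nabla\cdot u=0&\text{in }\Omega,\\
\partial_{tt}\xi+\alpha\Delta^2\xi-\delta\Delta\partial_t\xi+\mathcal{T}^*\big(\TT(u,p)n+\mathcal{L}^1(\xi)n\big)=h&\text{in }\omega,\\
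(u-\mathcal{T}\partial_t\xi-1_{\Gamma_0}\MM v)\cdot n=0&\text{on }\partial\Omega,\\
\big[2\nu D(u)n+\beta(u-\mathcal{T}\partial_t\xi-1_{\Gamma_0}\MM v)+\mathcal{L}^1(\xi)n+\mathcal{L}^3(\xi)\big]_\tau=g&\text{on }\partial\Omega.
\end{array}\right.
\end{equation}
The $\mathcal{L}^i$ are linear differential operators. They are bounded as follows:
\[
\mathcal{L}^1:H^3(\omega)\to H^1(\Omega),\quad\mathcal{L}^2:H^2(\omega)\times H^1(\omega)\to L^2(\Omega),\quad\mathcal{L}^3:H^2(\omega)\to H^{1/2}(\partial\Omega).
\]
Let $\mathcal{Y}_\gamma$ be the space of sources such that $f\in L^2_\gamma(L^2(\Omega))$, $h\in L^2_\gamma(L^2_0(\omega))$, and $g\in L^2_\gamma(H^{1/2}(\partial\Omega))\cap H^{1/4}_\gamma(L^2(\partial\Omega))$ is tangential. Let $\PP$ be the orthogonal projection of $\mathcal{H}$ onto $\HH$.

\begin{Proposition}[\cite{Dj}]\label{known}
Assume $\beta_1>0$ and \eqref{reg}.
\begin{enumerate}
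\item[(i)] Near the stationary state, \eqref{sys}, \eqref{bc} is equivalent to \eqref{lin} with $(f,g,h)=\mathcal{G}(u,p,\xi)$. We have $\mathcal{G}(0)=0$, and for small $r$ the map $\mathcal{G}$ is $Cr$-Lipschitz from the ball of radius $r$ of $\mathcal{X}_\gamma$ into $\mathcal{Y}_\gamma$.
\item[(ii)] If $g=0$, then \eqref{lin} is equivalent, with $W=(u,\xi,\partial_t\xi)$ and $z=\PP W$, to
\[
z'=A_Sz+Bv+\PP(f,0,h),\qquad (I-\PP)W=(I-\PP)\mathbb{D}v.
\]
The operator $A_S$ generates an analytic semigroup on $\HH$, and its domain is contained in $H^2\times H^4\times H^2$. The operator $\mathbb{D}\in\mathcal{L}(\UU,H^2\times H^4\times H^2)$ solves the stationary problem obtained by replacing $\partial_t$ with a large $\lambda_0$. Finally, $B=(\lambda_0-A_S)\PP\mathbb{D}$, and $(\lambda_0-A_S)^{-\theta}B$ is bounded for $\theta>3/4$.
\item[(iii)] If $\lambda\in\mathbb{C}$, $A_S^*\varphi=\lambda\varphi$ and $B^*\varphi=0$, then $\varphi=0$.
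\item[(iv)] There is a bounded linear map $(W^0,g)\mapsto(u,0,\xi)\in\mathcal{X}_\gamma$, defined for $W^0\in\VV$ and $g$ as above, such that the initial state is $W^0$, $\nabla\cdot u=0$, and the boundary conditions of \eqref{lin} hold with $v=0$.
\end{enumerate}
\end{Proposition}

Item (i) is contained in \cite[Lemmas 2.2 and 4.4, Section 4.1]{Dj}; these estimates involve only the norm of $\mathcal{X}_\gamma$. Items (ii) and (iii) are in \cite[Section 3]{Dj}, the regularity of $\mathbb{D}$ coming from \cite{BdV}. The proof of (iii) applies \cite{FL}, which requires both the adjoint stress and the adjoint velocity to vanish where $m\neq0$. This is why we assume $\beta_1>0$. For (iv), recall that $\VV$ is the trace space of the operator without the lower order terms \cite{DT,Dj}. One lifts $W^0$ with this operator, and then corrects the tangential condition by \cite[Lemma 3.1]{Dj}.

The measurements are taken in the physical domain, so they must be linearized too. With $\vartheta$ as in \eqref{chg}, set
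\[
\Lambda\xi=\curl(\vartheta\times w^S),\qquad \ell_k(u,\xi)=\int_{\mathcal{O}}(u+\Lambda\xi)\cdot\psi_k+\int_\omega\xi\,\zeta_k .
\]

\begin{Lemma}\label{euler}
We have $y_k=\ell_k(u,\xi)+\rho_k(u,\xi)$, where $\rho_k(0)=0$ and, for small $r$, the map $\rho_k$ is $C_kr$-Lipschitz from the ball of radius $r$ of $\mathcal{X}_\gamma$ into $H^1_\gamma(\R)$. If $w^S$ is smooth in $\Omega$ and the first line of \eqref{lin} holds with $f=0$, then $(\partial_t+L^S)(u+\Lambda\xi)$ is a gradient.
\end{Lemma}

\begin{proof}
For small $\xi$, the support of $\psi_k$ lies in $\Omega(\eta)$, and
\[
\int U\cdot\psi_k\,dx=\int_\Omega(I_3+\nabla\vartheta)(u+w^S)\cdot\psi_k(y+\vartheta)\,dy .
\]
This is a $C^2$ function of $(u,\xi)\in L^2(\Omega)\times H^2(\omega)$, with a bounded second derivative near $0$. After an integration by parts, its differential at $0$ is $\int(u+\Lambda\xi)\cdot\psi_k$. The norm of $\mathcal{X}_\gamma$ controls $(u,\xi)$ in $H^1_\gamma(L^2\times H^2)$, so the first claim follows from the chain rule.

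The same computation shows that the first variation of $U$ is $u+\Lambda\xi$. The transformed momentum equation is
\[
\det\nabla X\,\big[\partial_tU+(U\cdot\nabla)U-\nabla\cdot\TT(U,P)-f^S\big]\circ X=0,
\]
and the bracket vanishes at the stationary state. Its linearization is therefore $(\partial_t+L^S)(u+\Lambda\xi)$ plus a gradient. This identity between linear differential operators extends from smooth functions by density.
\end{proof}

\section{Proportional stabilization of parabolic systems}\label{s3}
This section is independent of the fluid model and of its notation. Let $\HH$ and $\UU$ be real Hilbert spaces, complexified when spectra are considered. We make the following assumptions on $A$ and on $B\in\mathcal{L}(\UU,\mathcal{D}(A^*)')$.
\begin{enumerate}
\item[(H1)] $A$ generates an analytic semigroup on $\HH$ and has a compact resolvent. Moreover, $(\lambda_0-A)^{-\theta}B\in\mathcal{L}(\UU,\HH)$ for some $\theta\in[0,1)$ and some large $\lambda_0$.
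\item[(H2)] If $\lambda\in\mathbb{C}$, $A^*\varphi=\lambda\varphi$ and $B^*\varphi=0$, then $\varphi=0$.
\item[(H3)] The number $\mathbf{N}(r)$ of eigenvalues of modulus at most $r$, counted with algebraic multiplicity, satisfies $\mathbf{N}(r)\sim c_0r^\kappa$ as $r\to\infty$, with $c_0>0$ and $\kappa\geq1$.
\end{enumerate}

\begin{Theorem}\label{abs}
Assume {\rm(H1)--(H3)}. Let $t_0,\gamma>0$, and let $\mathcal{U}$ be a dense subspace of $\UU$. There exist $m\geq1$ and a linear map $V:\R^m\to\mathcal{U}$ with the following property. Let $\mathcal{S}$ be a subspace of $\HH$ such that
\begin{enumerate}
\item[\rm(H4)] if $z'=Az+BVa$ on $(0,1)$, with $z(0)\in\HH$ and $a\in L^\infty(0,1;\R^m)$, and if $z(1)\perp\mathcal{S}$, then $z(1)=0$.
\end{enumerate}
Then there exist $\varphi_1,\dots,\varphi_m\in\mathcal{S}$ such that, with $\Phi z=((z,\varphi_j))_{j\leq m}$, the mild solution of
\begin{equation}\label{cl}
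z'=Az+BVa+f,\qquad a(t)=\chi(t)\,(\Phi z+e)(t-t_0),\qquad z(0)=z^0
\end{equation}
satisfies
\[
\|z\|_{L^2_\gamma(\HH)}+\|a\|_{L^2_\gamma}\leq C\big(\|z^0\|_\HH+\|f\|_{L^2_\gamma(\HH)}+\|e\|_{L^2_\gamma}\big).
\]
If $z^0=0$, we also have $\|a\|_{H^1_\gamma}\leq C(\|f\|_{L^2_\gamma(\HH)}+\|e\|_{H^1_\gamma})$.
\end{Theorem}

The choice $\mathcal{S}=\HH$ always satisfies (H4) and corresponds to state feedback.

Multiplying the unknowns by $e^{\gamma t}$ replaces $A$ with $A+\gamma$ and $\Phi$ with $e^{\gamma t_0}\Phi$. It preserves (H1)--(H4). We may therefore prove the estimates with $\gamma=0$.

Let $\Sigma_+$ be the finite set of eigenvalues with $\Re\lambda>-1$. We assume that it is nonempty, since otherwise $\Phi=0$ works. The other eigenvalues are called \emph{stable}. By (H1), they satisfy
\begin{equation}\label{sector}
\Re\lambda\leq-c|\lambda|
\end{equation}
for some $c>0$. List the elements $\lambda_1,\dots,\lambda_{n_+}$ of $\Sigma_+$ with algebraic multiplicity, and set
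\[
p_+(s)=\prod_{i=1}^{n_+}(s-\lambda_i),\qquad Q(s)=\frac{p_+(s)}{(s+1)^{n_+}},\qquad x=e^{-t_0s},\qquad\Cp=\{\Re s\geq0\}.
\]
Functions on $(0,\infty)$ are extended by zero, $L^1=L^1(0,\infty;\R)$, and $\widehat k$ is the Laplace transform of $k$. All distances below are taken in $L^1$.

\subsection{Approximation by the stable modes}
Let $m_1(\lambda)\geq m_2(\lambda)\geq\dots$ be the sizes of the Jordan blocks of $\lambda$, completed by zeros, and let $d_j(\lambda)=m_1(\lambda)+\dots+m_j(\lambda)$. Let $\mathcal{K}_j\subset L^1$ be the space of real-valued finite linear combinations of the functions
\[
t^ie^{\lambda t},\qquad\lambda\text{ stable},\quad0\leq i<d_j(\lambda).
\]
These spaces increase with $j$. Sums over $\lambda$ below run over distinct stable eigenvalues.

\begin{Lemma}\label{count}
For every $C\geq1$, we have $\sum_{|\lambda|\geq Cj}d_j(\lambda)/|\lambda|\to\infty$ as $j\to\infty$.
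\end{Lemma}

\begin{proof}
The number $d_j(\lambda)$ is at least the minimum of $j$ and the algebraic multiplicity of $\lambda$. Hence, if a set contains $n$ eigenvalues counted with multiplicity, the sum of $d_j$ over this set is at least $\min(j,n)$.

Fix $\varepsilon\in(0,1)$, and set $c'=\min(c_0/2,1/C)$ and $r_i=Cj(1+\varepsilon)^i$. Consider the integers $i\geq0$ such that $(1+\varepsilon)^i\leq1/\varepsilon$. There are at least $\varepsilon^{-1}\log(1/\varepsilon)$ of them. By (H3), for large $j$, each annulus $r_i<|\lambda|\leq r_{i+1}$ contains at least $c'\varepsilon r_i$ eigenvalues. Since $c'\varepsilon r_i\leq j$, it contributes at least $c'\varepsilon/2$ to the sum. The lower limit of the sum is thus at least $(c'/2)\log(1/\varepsilon)$, and $\varepsilon$ is arbitrary.
\end{proof}

Suppose that $f\in L^\infty(0,\infty)$ annihilates $t^ie^{\lambda t}$ for all $i<d(\lambda)$ and all stable $\lambda$. Then $\widehat f$ is bounded for $\Re s\geq1/2$ and vanishes to order $d(\lambda)$ at $-\lambda$. If $\sum d(\lambda)/|\lambda|=\infty$, the Blaschke condition and \eqref{sector} give $f=0$. This is the M\"untz theorem. With Lemma \ref{count}, it yields two facts:
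\begin{equation}\label{dense}
\textstyle\bigcup_j\mathcal{K}_j\text{ is dense in }L^1;\qquad\mathcal{K}_1\text{ is dense in }L^1\text{ if the geometric multiplicities are bounded.}
\end{equation}
For the second one, note that $d_j\leq Cd_1$ in that case. In general we need a rate of approximation.

\begin{Lemma}\label{approx}
Fix $C_0\geq1$ and an integer $C_1\geq1$. For all large $j$, the following holds with $n=C_1j$. If a real function $\phi\in W^{n,\infty}(\R)$ is supported in $[0,2t_0]$, with $|\phi|\leq1$ and $|\phi^{(n)}|\leq(C_0n)^n$, then $\dist(\phi,\mathcal{K}_j)\leq e^{-n}$.
\end{Lemma}

\begin{proof}
By the Hahn-Banach theorem, it suffices to bound $\int f\phi$ when $\|f\|_\infty\leq1$ and $f$ annihilates $\mathcal{K}_j$. Then $|\widehat f|\leq1$ for $\Re s\geq1$. Set
\[
M=C_0e^{2t_0+2},\qquad S_j=\sum_{|\lambda|\geq Mn}\frac{d_j(\lambda)}{|\lambda|}.
\]
Let $s=n+1+iy$ with $|y|\leq Mn$, and let $\mu=-\lambda$ with $|\lambda|\geq Mn$. We have $|s+\overline\mu-2|\leq3|\mu|$ and, for large $j$, $\Re\mu-1\geq c|\mu|/2$. Hence
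\[
\Big|\frac{s-\mu}{s+\overline\mu-2}\Big|^2=1-\frac{4n(\Re\mu-1)}{|s+\overline\mu-2|^2}\leq\exp\Big(-\frac{2cn}{9|\mu|}\Big).
\]
Dividing $\widehat f$ by these Blaschke factors of the half-plane $\Re s>1$, we obtain $|\widehat f(s)|\leq e^{-cnS_j/9}$.

On the whole line $s=n+1+iy$, integration by parts gives
\[
|\widehat\phi(-s)|\leq Ce^{2t_0n}\min\big(1,(C_0n/|y|)^n\big).
\]
By the Parseval formula,
\[
\Big|\int f\phi\Big|=\frac1{2\pi}\Big|\int_\R\widehat f(s)\widehat\phi(-s)\,dy\Big|\leq CMn\,e^{2t_0n}\big(e^{-cnS_j/9}+(C_0/M)^n\big).
\]
Since $S_j\to\infty$ by Lemma \ref{count}, this is at most $e^{-n}$ for large $j$.
\end{proof}

\subsection{A characteristic function without zeros}

\begin{Proposition}\label{unit}
There exist arbitrarily large integers $J$, together with $L\geq J$ and $k_l\in\mathcal{K}_l$ for $J\leq l\leq L$, such that
\[
E=Q+\sum_{l=J}^Lx^l\,\widehat k_l\qquad\text{satisfies}\qquad\inf_{\Cp}|E|>0 .
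\]
\end{Proposition}

\begin{proof}
Let $\mathcal{N}_J$ be the closed span in $L^1$ of the functions $k(\cdot-jt_0)$, with $j\geq J$ and $k\in\mathcal{K}_j$. It is contained in the space $L^1_J$ of integrable functions vanishing on $(0,Jt_0)$. Since $\sup_{\Cp}|\widehat k|\leq\|k\|_{L^1}$, it suffices to find $k\in\mathcal{N}_J$ with $\inf_{\Cp}|Q+\widehat k|>0$.

\smallskip
\emph{Step 1: truncation of the logarithm of $Q$.} Set
\[
\ell(t)=\sum_{i=1}^{n_+}\frac{e^{-t}-e^{\lambda_it}}t=\int e^{\zeta t}\,d\mu(\zeta).
\]
Here $\mu$ is a finite complex measure carried by the segments $[-1,\lambda_i]$, hence by a disc $|\zeta|\leq R_0$. The function $\ell$ is real, and $Q=\exp\widehat\ell$ for $\Re s>R_0$. Thus $Q=1+\widehat q$ with $q=\sum_{i\geq1}\ell^{*i}/i!$. Moreover $q\in L^1$, because the only pole of $Q$ is $-1$.

For a large integer $T$, let $\Psi_T$ be the primitive, vanishing at $0$, of the $T$-fold convolution of $1_{[1,2]}$. It equals $0$ on $(0,T)$ and $1$ on $(2T,\infty)$. Set
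\[
\ell_T=(1-\Psi_T)\ell\in L^1,\qquad Q_T=\exp\widehat{\ell_T}=1+\widehat{q_T},\qquad g_T=q_T-q .
\]
Then $q_T\in L^1$ and $\inf_{\Cp}|Q_T|>0$. Since $\ell_T=\ell$ on $(0,T)$, we have $g_T=0$ on $(0,T)$. With $b(s)=(e^{-s}-e^{-2s})/s$,
\[
\widehat{g_T}(s)=Q(s)\Big[\exp\Big(-\int\frac{b(s-\zeta)^T}{s-\zeta}\,d\mu(\zeta)\Big)-1\Big].
\]
This holds for $\Re s>R_0$, and by analytic continuation for $|s|>R_0$.

Let $Y=8e^{2R_0+1}$ and $\mathcal{D}=\{\Re s\geq-1/2,\ |s|\geq Y\}$. On $\mathcal{D}$ we have $|b(s-\zeta)|\leq Y/(2|s|)$. Hence $|\widehat{g_T}(s)|\leq C2^{-T}|s|^{-2}$ on $\mathcal D$, where $C$, here and below, is independent of $T$. We move the contour of the inverse Laplace transform to $\partial\mathcal{D}$, which consists of two half-lines and one arc. This writes $g_T=g^\sharp+g^\flat$ on $(0,\infty)$, where both terms are real and
\begin{equation}\label{split}
|g^\sharp(t)|\leq C2^{-T}e^{-t/2},\qquad|\partial_t^ig^\flat(t)|\leq C2^{-T}Y^ie^{Yt}\quad(i\geq0).
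\end{equation}

\emph{Step 2: distance to $\mathcal{N}_J$.} Let $J=\lfloor T/t_0\rfloor-1$. We claim that, for large $T$,
\begin{equation}\label{d1}
\sup_{\sigma\geq0}\ \dist\big(g_T(\cdot-\sigma),\mathcal{N}_J\big)\leq C2^{-T}.
\end{equation}
Fix an integer $C_1\geq Yt_0+1$ and set $n_j=C_1j$. We use cutoffs of Ehrenpreis type. Let $\Theta_j$ be the convolution of $1_{[jt_0,\infty)}$ with $n_j$ copies of the uniform probability density on $[0,t_0/n_j]$. Then $\theta_j=\Theta_j-\Theta_{j+1}$ is nonnegative and supported in $[jt_0,(j+2)t_0]$, and $|\theta_j^{(i)}|\leq(4n_j/t_0)^i$ for $0\leq i\leq n_j$.

Let $J'=\lfloor(T+\sigma)/t_0\rfloor-1\geq J$. We have $\Theta_{J'}=1$ on the support of $g_T(\cdot-\sigma)$, and $t>\sigma$ on the support of $\Theta_{J'}$. Therefore
\[
g_T(\cdot-\sigma)=\Theta_{J'}\,g^\sharp(\cdot-\sigma)+\sum_{j\geq J'}\theta_j\,g^\flat(\cdot-\sigma).
\]
The series converges in $L^1$, since $g^\flat=g_T-g^\sharp\in L^1$. The first term has norm at most $C2^{-T}$. By \eqref{split} and the Leibniz formula, the $j$th term of the series, translated to $[0,2t_0]$ and divided by $C2^{-T}e^{Yjt_0}$, satisfies the assumptions of Lemma \ref{approx} with $C_0=4/t_0+Y$. Its distance to $\mathcal{N}_J$ is thus at most $C2^{-T}e^{Yjt_0-C_1j}\leq C2^{-T}e^{-j}$. Summing over $j$ gives \eqref{d1}.

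The set $\{q(\cdot-\sigma)\ ;\ 0\leq\sigma\leq t_0\}$ is compact in $L^1$ and does not depend on $T$. By \eqref{dense},
\begin{equation}\label{d2}
\sup_{\sigma\geq Jt_0}\dist\big(q(\cdot-\sigma),\mathcal{N}_J\big)\leq\sup_{0\leq\sigma\leq t_0}\dist\big(q(\cdot-\sigma),\mathcal{K}_J\big)\longrightarrow0\quad\text{as }T\to\infty.
\end{equation}

\emph{Step 3: correction.} We have $q_T=q+g_T$, and $q_T*w=\int w(\sigma)q_T(\cdot-\sigma)\,d\sigma$. For large $T$, \eqref{d1} and \eqref{d2} thus give
\[
\dist(g_T,\mathcal{N}_J)\leq\tfrac18,\qquad\dist(q_T*w,\mathcal{N}_J)\leq\tfrac18\|w\|_{L^1}\quad(w\in L^1_J).
\]
Both $g_T$ and $q_T*w$ belong to $L^1_J$. We can therefore choose successively $w_i\in L^1_J$ such that
\[
g_T+w_0\in\mathcal{N}_J,\qquad q_T*w_i+w_{i+1}\in\mathcal{N}_J,\qquad\|w_i\|_{L^1}\leq4^{-i-1}.
\]
Let $w=\sum_iw_i$. Then $\|w\|_{L^1}\leq1/3$ and $k=g_T+w+q_T*w\in\mathcal{N}_J$. Finally, $Q+\widehat k=Q_T(1+\widehat w)$ is bounded away from zero on $\Cp$.
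\end{proof}

\subsection{Realization by a constant gain}
Let $\Sigma\supset\Sigma_+$ be a finite set of eigenvalues, invariant under conjugation. Let $\Pi$ be its spectral projection, $\HH_\Sigma=\Pi\HH$, and $A_\Sigma=A|_{\HH_\Sigma}$. The invariant factors of $A_\Sigma$ are
\[
p_j(s)=\prod_{\lambda\in\Sigma}(s-\lambda)^{m_j(\lambda)},\qquad1\leq j\leq m,
\]
where $m$ is the largest geometric multiplicity in $\Sigma$. For a real polynomial $p$, let $\mathcal{R}(p)$ be the space of fractions $r/p$, where $r$ is a real polynomial and $\deg r<\deg p$.

\begin{Lemma}\label{real}
Let $F$ be an $m\times m$ matrix with $F_{ij}\in\mathcal{R}(p_j)$. Assume that $Q\det(I-xF)$, which is holomorphic for $\Re s>-1$, has no zero in $\Cp$. Then there exist linear maps $V:\R^m\to\mathcal{U}$ and $\Phi_0:\HH_\Sigma\to\R^m$ such that
\begin{equation}\label{char}
\det\big(s-A_\Sigma-x\,\Pi BV\Phi_0\big)\neq0\qquad(s\in\Cp).
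\end{equation}
\end{Lemma}

\begin{proof}
By (H2) and the Hautus test, the smallest invariant subspace containing $\Pi B\mathcal{U}=\Pi B\UU$ is $\HH_\Sigma$. For each irreducible factor $\pi$ of $p_1$, the vectors of $\Pi B\mathcal{U}$ annihilated by $(p_1/\pi)(A_\Sigma)$ therefore form a proper subspace. Hence some $b_1\in\Pi B\mathcal{U}$ has minimal polynomial $p_1$. Its cyclic subspace has an invariant complement, so the quotient has invariant factors $p_2,\dots,p_m$. We repeat the argument in the successive quotients and obtain $b_1,\dots,b_m$. Choose $V$ so that these vectors are the columns of $\Pi BV$.

In the basis $A_\Sigma^ib_j$, $0\leq i<\deg p_j$, the matrices of $A_\Sigma$ and $\Pi BV$ are block upper triangular. Let $A^\circ$ and $B^\circ$ be their block diagonal parts. The $j$th blocks form a controllable single-input pair with characteristic polynomial $p_j$. Thus $F=\Phi^\circ(s-A^\circ)^{-1}B^\circ$ for some real matrix $\Phi^\circ$, and
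\[
\det(s-A^\circ-xB^\circ\Phi^\circ)=p_1\cdots p_m\det(I-xF).
\]
The quotient $p_1\cdots p_m/Q$ is a polynomial with roots in $\Re s\leq-1$. So this determinant has no zero in $\Cp$.

Let $S_\varepsilon$ multiply the $j$th block of $\HH_\Sigma$ by $\varepsilon^j$, and let $T_\varepsilon=\operatorname{diag}(\varepsilon^j)$. As $\varepsilon\to0$,
\[
S_\varepsilon^{-1}A_\Sigma S_\varepsilon\to A^\circ,\qquad S_\varepsilon^{-1}\Pi BVT_\varepsilon\to B^\circ.
\]
Take $\Phi_0=T_\varepsilon\Phi^\circ S_\varepsilon^{-1}$. The determinant in \eqref{char} then converges locally uniformly to the previous one. Since $|x|\leq1$, its zeros in $\Cp$ stay in a fixed bounded set. Hence there are none for small $\varepsilon$.
\end{proof}

\begin{Proposition}\label{finite}
There exist $\Sigma$, $V$ and $\Phi_0$ satisfying \eqref{char}.
\end{Proposition}

\begin{proof}
Let $\pi_1,\dots,\pi_{m_+}$ be the invariant factors associated with $\Sigma_+$. Their product is $p_+$. Take $E$ from Proposition \ref{unit}, with $J\geq m_+$. By Lemma \ref{real}, it suffices to approximate $E$ uniformly on $\Cp$ by functions $Q\det(I-xF)$.

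\smallskip
\emph{Case 1: the geometric multiplicities are unbounded.} Let $\Sigma$ contain the poles of all the $\widehat k_l$. Since $l\geq m_+$, we have $\widehat k_l/Q\in\mathcal{R}(p_1\cdots p_{\min(l,m)})$. Successive Euclidean divisions give
\[
-\frac{\widehat k_l}Q=\sum_{j\leq\min(l,m)}\frac{r_{l,j}}{p_1\cdots p_j},\qquad\deg r_{l,j}<\deg p_j.
\]
Set $r_{l,j}=0$ for $l\notin[J,L]$.

We supply the $l-j$ missing delays by very fast modes. Choose a stable eigenvalue $\lambda_*\notin\Sigma$ of geometric multiplicity at least $m+L$; its modulus can be taken arbitrarily large. Set
\[
\rho(s)=\prod_{\lambda\in\{\lambda_*,\overline{\lambda_*}\}}\frac{\lambda}{\lambda-s}.
\]
Write $0'=1$, and $i'=m+i$ for $1\leq i\leq L$. Define $F$ by
\[
F_{j+1,j}=\frac1{p_j}\ \ (j<m),\qquad F_{i',j}=\frac{r_{j+i,j}}{p_j}\ \ (0\leq i\leq L,\ j\leq m),\qquad F_{(i-1)',i'}=\rho\ \ (1\leq i\leq L),
\]
all other entries being zero. This matrix is admissible in Lemma \ref{real} for the set $\Sigma\cup\{\lambda_*,\overline{\lambda_*}\}$.

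Without its first row and column, $F$ is nilpotent. Hence $\det(I-xF)=1-(xFa)_1$, where $a_1=1$ and $a$ solves all the equations of $a=xFa$ except the first. These give $a_j=x^{j-1}/(p_1\cdots p_{j-1})$ for $j\leq m$, and then
\[
Q\det(I-xF)=Q-\sum_{l=J}^L\ \sum_{j\leq\min(l,m)}x^l\rho^{\,l-j}\,\frac{Q\,r_{l,j}}{p_1\cdots p_j}.
\]
The last fractions are bounded on $\Cp$ and vanish at infinity. By \eqref{sector}, $\rho$ is bounded on $\Cp$ uniformly in $\lambda_*$, and $\rho\to1$ locally uniformly as $|\lambda_*|\to\infty$. So the right-hand side converges to $E$ uniformly on $\Cp$.

\smallskip
\emph{Case 2: the geometric multiplicities are bounded.} Identify $\mathcal{R}(p_+)$ with the space of exponential polynomials solving $p_+(\partial_t)y=0$. Delaying such a function gives its translate, which is again in $\mathcal{R}(p_+)$, up to a bounded function with compact support.

To polynomials $r_j$ with $\deg r_j<\deg\pi_j$, associate the sum of the translates of $r_j/(\pi_1\cdots\pi_j)$ by $(j-1)t_0$. This map is injective. Indeed, if $j$ is the last index with $r_j\neq0$, the sum is nonzero modulo the translation invariant space $\mathcal{R}(\pi_1\cdots\pi_{j-1})$. By a dimension count, the map is onto $\mathcal{R}(p_+)$.

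By partial fractions, $x^{-1}(1-E/Q)$ is the Laplace transform of an element of $\mathcal{R}(p_+)+L^1$. Hence there exist such $r_j$, and $k\in L^1$, with
\[
E=Q\Big(1-\sum_{j=1}^{m_+}\frac{x^jr_j}{\pi_1\cdots\pi_j}-x\widehat k\Big).
\]
By \eqref{dense}, we can approximate $k$ by $k'\in\mathcal{K}_1$. Let $\Sigma$ contain the poles of $\widehat{k'}$. Take $F_{j+1,j}=1/\pi_j$ for $j<m_+$, $F_{1j}=r_j/\pi_j+\delta_{1j}\widehat{k'}$ for $j\leq m_+$, and zero elsewhere. As in Case 1, we find $Q\det(I-xF)=E+Qx(\widehat k-\widehat{k'})$, which is uniformly close to $E$.
\end{proof}

\subsection{Proof of Theorem \ref{abs}}
Take $\Sigma$, $V$ and $\Phi_0$ from Proposition \ref{finite}. By (H1), the function $G(t)=e^{tA}(I-\Pi)BV$ satisfies $\|G(t)\|\leq Ct^{-\theta}e^{-t/2}$. For $\Phi\in\mathcal{L}(\HH,\R^m)$, set
\[
\mathbf{M}_\Phi(s)=\begin{pmatrix}(s+1)^{-1}(s-A_\Sigma)&-(s+1)^{-1}\Pi BV\\-x\,\Phi|_{\HH_\Sigma}&I-x\,\Phi\widehat G(s)\end{pmatrix}.
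\]
We view it as a matrix over the convolution algebra of finite measures on $[0,\infty)$.

For $\Phi=\Phi_0\Pi$, we have $\Phi G=0$. The determinant of $\mathbf{M}_\Phi$ is then that of \eqref{char}, divided by $(s+1)^{\dim\HH_\Sigma}$. It has the form $1+\widehat k$ with $k\in L^1$, and it has no zero in $\Cp$. By the Paley-Wiener theorem \cite[Chapter 2]{GLS}, it is invertible in the algebra, and so is $\mathbf{M}_\Phi$. Invertibility persists under small perturbations of $(\Phi|_{\HH_\Sigma},\Phi G)$, the second component being measured in $L^1$.

\smallskip
\emph{Choice of the sensors.} For $\varphi\in\HH$, let
\[
\mathcal{J}\varphi=\big((\cdot,\varphi)|_{\HH_\Sigma},\ G(\cdot)^*\varphi\big)\in\HH_\Sigma'\times L^1(0,\infty;\R^m).
\]
A continuous linear form vanishing on $\mathcal{J}\mathcal{S}$ is a pair $(b,\phi)\in\HH_\Sigma\times L^\infty(0,\infty;\R^m)$ such that
\[
z^1=b+\int_0^\infty G(t)\phi(t)\,dt
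\]
is orthogonal to $\mathcal{S}$. Now $z^1$ is the value at time $1$ of the solution with control $a(t)=\phi(1-t)$ and initial state
\[
e^{-A_\Sigma}\Big(b-\int_0^1e^{tA}\Pi BV\phi(t)\,dt\Big)+\int_0^\infty G(t)\phi(t+1)\,dt .
\]
By (H4), $z^1=0$, so the form vanishes on $\mathcal{J}\HH$. Thus $\mathcal{J}\mathcal{S}$ is dense in $\mathcal{J}\HH$. We can therefore choose $\varphi_1,\dots,\varphi_m\in\mathcal{S}$ such that $\mathbf{M}_\Phi$ is invertible.

\smallskip
\emph{Estimates.} Set
\[
y(t)=e(t)+\Phi e^{tA}(I-\Pi)z^0+\Phi\int_0^te^{(t-\sigma)A}(I-\Pi)f(\sigma)\,d\sigma .
\]
Then $y$ is bounded in $L^2$ by the data. If $z^0=0$ and $e\in H^1$, it is bounded in $H^1$, by maximal regularity. The feedback reads
\[
a=\chi\cdot\big(\Phi\Pi z+(\Phi G)*a+y\big)(\cdot-t_0).
\]
Solving \eqref{cl} on successive intervals of length $t_0$ gives a unique solution. It also bounds $(\Pi z,a)$ on every finite interval, in $L^2$ in the first case and in $H^1$ in the second. Next, $\mathbf{M}_\Phi$ maps $(\Pi z,a)$ to $(r_1,r_2)$, where
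\[
r_1=e^{-t}\Pi z^0+e^{-t}*\Pi f,\qquad r_2=a-\big(\Phi\Pi z+(\Phi G)*a\big)(\cdot-t_0).
\]
For $t\geq t_0+1$ we have $r_2(t)=y(t-t_0)$. Hence $(r_1,r_2)$ is bounded by the data, in $L^2(0,\infty)$ in the first case and in $H^1_0(0,\infty)$ in the second. Convolution with $\mathbf{M}_\Phi^{-1}$ is bounded on both spaces. This gives the estimates of $a$ and $\Pi z$. The estimate of $(I-\Pi)z$ follows from Young's inequality. \qed

\subsection{The number of actuators}
With a predictor, the number of actuators does not depend on the delay \cite{DTV}. In Theorem \ref{abs} it has to depend on it in general, so Case 1 above cannot be avoided. Take $A=\Delta+1$ on $L^2(\mathbb{S}^2)$ and $B=I$. Then (H1)--(H3) hold with $\kappa=1$.

\begin{Proposition}\label{sphere}
For this $A$ and every $m$, there is $t_m$ with the following property. If $t_0>t_m$ and $F$ is a bounded operator of rank at most $m$, then $z'=Az+Fz(t-t_0)$ has an exponentially growing solution.
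\end{Proposition}

\begin{proof}
The eigenvalues of $A$ are $1$, which is simple, and $\mu_k=1-k(k+1)$, $k\geq1$. Let $A'$ be obtained from $A$ by moving the eigenvalue $1$ to $-1$. The operator $(s-A-xF)(s-A')^{-1}$ differs from the identity by an operator of finite rank. Its determinant is
\[
E(s)=\sum_{j=0}^mx^jR_j(s),\qquad R_0=\frac{s-1}{s+1}.
\]
We must find a zero of $E$ with $\Re s>0$.

Approximating the range of $F$ by spherical harmonics shows that, for $j\geq1$, $R_j$ is a uniform limit on $\Re s\geq-1/2$ of strictly proper rational functions. Their poles are among the $\mu_k$ and have order at most $m+1$. Let $M_j(\sigma)=\sup_{\Re s=\sigma}|R_j|$ for $\sigma\geq1/4$. We apply the maximum principle on both sides of this line, removing the poles on the left by Blaschke factors. This gives
\begin{equation}\label{bern}
|R_j(s)|\leq M_j(\sigma)\prod_k\big(1+|\mu_k|^{-1}\big)^{m+1}=C_mM_j(\sigma)\qquad(\Re s\geq\sigma-1/4).
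\end{equation}

Suppose that the claim fails along a sequence $t_0\to\infty$. If $e^{-jt_0/4}M_j(1/4)\leq1$ for all $j\geq1$, then $|E-R_0|\leq me^{-t_0/4}$ for $\Re s\geq1/2$, and Rouch\'e's theorem gives a zero near $1$. So, for large $t_0$, there is $\sigma>1/4$ with $\max_{j\geq1}e^{-jt_0\sigma}M_j(\sigma)=1$. Let $s_0$ be a point of the line $\Re s=\sigma$ where this maximum is attained.

By \eqref{bern}, along a subsequence, the functions $e^{-jt_0s_0}R_j(s_0+\zeta)$ converge locally uniformly on $|\zeta|<1/4$ to functions $r_j$. We have $r_0\not\equiv0$, and $r_j\not\equiv0$ for some $j\geq1$. Choose $y\in(-1/4,1/4)$ such that neither vanishes at $iy$, and choose $y'\to y$ with $t_0y'\in2\pi\mathbb{Z}$. Then
\[
E(s_0+iy'+\zeta/t_0)\longrightarrow\sum_{j=0}^mr_j(iy)e^{-j\zeta}
\]
locally uniformly in $\mathbb{C}$. The limit is nonconstant and has a zero. By Hurwitz's theorem, $E$ has a zero with positive real part, which is a contradiction.
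\end{proof}

\section{Feedback stabilization of the linear system}\label{s4}
We return to the fluid. Proposition \ref{known} gives (H1) and (H2) for $(A_S,B)$. It remains to check (H3) and (H4).

\begin{Proposition}\label{weyl}
The eigenvalues of $A_S$ satisfy $\mathbf{N}(r)\sim\dfrac{|\Omega|}{3\pi^2}\Big(\dfrac r\nu\Big)^{3/2}$.
\end{Proposition}

\begin{proof}
Let $P_0$ be the Leray projection, and let $S$ be the Stokes operator on $\Omega$ with viscosity $\nu$ and Dirichlet conditions. The stated asymptotics hold for $S$. Indeed, they are proved for bounded domains of $\R^3$ in \cite{Met}. View $\Omega$ as a subset of a flat torus $\omega\times(\R/L\mathbb{Z})$. By the min-max principle, we get the corresponding lower bound both for $\Omega$ and for the interior of its complement. The two counting functions add up to at most that of the torus, which is explicit. This gives the upper bound.

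We denote singular values by $s_k$ and Schatten classes by $\mathfrak{S}_q$. On $\HH$, consider
\[
T=(\lambda_0-A_S)^{-1},\qquad T_0(f,f_1,f_2)=(S^{-1}P_0f,0,0).
\]
The operator $T_0$ is self-adjoint and has the same nonzero eigenvalues as $S^{-1}$. In particular, $s_k(T_0)\sim c\,k^{-2/3}$ with $c>0$. We claim that
\begin{equation}\label{sv}
s_k(T-T_0)=O(k^{-3/4}).
\end{equation}
Let $(w,\xi_1,\xi_2)=TF$ with $F=(f,f_1,f_2)$. Then $w=S^{-1}P_0f+S^{-1}P_0G+w^\partial$, where
\[
G=-\lambda_0w-(w^S\cdot\nabla)w-(w\cdot\nabla)w^S+\nabla\cdot\mathcal{L}^1(\xi_1)-\mathcal{L}^2(\xi_1,\xi_2),
\]
and $w^\partial$ solves the homogeneous Stokes system with the same trace as $w$. The operator $T$ is bounded into $H^2\times H^4\times H^2$. A Sobolev embedding that loses $r$ derivatives in dimension $d$ has $s_k=O(k^{-r/d})$. We deduce the following bounds.
\begin{itemize}
\item The map $F\mapsto(\xi_1,\xi_2)\in H^2\times L^2$ has $s_k=O(k^{-1})$.
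\item The norm of $G$ in $L^2$ is controlled by that of $TF$ in $H^1\times H^3\times H^1$. So $F\mapsto G$ has $s_k=O(k^{-1/3})$, and $F\mapsto S^{-1}P_0G$ has $s_k=O(k^{-1})$.
\item By duality with the $H^2$ regularity of the Stokes problem, $\|w^\partial\|_{L^2(\Omega)}\leq C\|w\|_{L^2(\partial\Omega)}$. The trace of $w$ is bounded in $H^{3/2}(\partial\Omega)$, so $F\mapsto w^\partial$ has $s_k=O(k^{-3/4})$.
\end{itemize}
This proves \eqref{sv}. Fix $q\in(4/3,3/2)$. Then $T-T_0$ and $\Im T$ belong to $\mathfrak{S}_q$.

By \cite{Rin,Wes}, we can write $T=T_1+T_2$, where $T_2$ is compact and quasinilpotent, and $T_1$ is compact and normal, with the same nonzero eigenvalues $\mu_k$ as $T$, counted with algebraic multiplicity. The numbers $\Im\mu_k$ are diagonal entries of $\Im T$ in an orthonormal Schur system. Hence $\Im T_1\in\mathfrak{S}_q$, and so $\Im T_2\in\mathfrak{S}_q$. Matsaev's theorem \cite[Chapter III]{GK} states that a compact quasinilpotent operator whose imaginary part is in $\mathfrak{S}_q$, $1<q<\infty$, belongs to $\mathfrak{S}_q$. Thus $T_1-T_0\in\mathfrak{S}_q$, and $s_k(T_1-T_0)=o(k^{-2/3})$. Ordering the $\mu_k$ by decreasing modulus, the Ky Fan inequalities give $|\mu_k|=s_k(T_1)\sim s_k(T_0)$. The eigenvalues of $A_S$ are $\lambda_0-1/\mu_k$, and the result follows.
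\end{proof}

For (H4), we need interior analyticity in space without any regularity in time. The proof follows the classical method of \cite{MN}.

\begin{Lemma}\label{ana}
Let $w^S$ be real analytic in $\Omega$. Let $w\in L^\infty(0,1;[L^2(\Omega)]^3)$ be divergence free, and suppose that $\partial_tw+L^Sw$ is a gradient. Then every point of $\Omega$ has a neighborhood on which $\|\nabla^kw(t)\|_{L^2}\leq C^{k+1}k!$ for all $k$ and almost all $t$ near $1$, with $C$ independent of $k$ and $t$.
\end{Lemma}

\begin{proof}
With $\varpi=\curl w$, we have
\[
-\Delta w=\curl\varpi,\qquad(\partial_t-\nu\Delta)\varpi=-\curl\big(\varpi\times w^S+\curl w^S\times w\big).
\]
Thus $Z=(w,\varpi)$ solves $\mathcal{P}Z=\sum_i\partial_i(a_iZ)$, where $\mathcal{P}=\operatorname{diag}(-\Delta,\partial_t-\nu\Delta)$ and the matrices $a_i$ are analytic.

Truncate the fundamental solutions of the two operators at the parabolic scale $\varepsilon$. This gives, locally, $Z=E_\varepsilon*\mathcal{P}Z+\varrho_\varepsilon*Z$, where the kernels are causal, $\varrho_\varepsilon$ is smooth, $\|\nabla E_\varepsilon\|_{L^1}\leq C\varepsilon$ and $\|\nabla\varrho_\varepsilon\|_{L^1}\leq C/\varepsilon$. For the first component, the convolutions are in space only. Convolution with $E_\varepsilon$ maps $L^\infty(H^r)$ into $L^\infty(H^{r+3/2})$. By iteration, all space derivatives of $Z$ are locally in $L^\infty(L^2)$, up to $t=1$.

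Fix $y_0\in\Omega$ and a small $r_0$. Let $\|\cdot\|_r$ be the norm of $L^\infty(1-r,1;L^2(B(y_0,r)))$. By Young's inequality, for each space derivative $\partial^jZ$,
\[
\|\nabla\partial^jZ\|_r\leq C\varepsilon^{-1}\|\partial^jZ\|_{r+\varepsilon}+C\varepsilon\|\partial^j\mathcal{P}Z\|_{r+\varepsilon}.
\]
Set
\[
M_k=\frac1{k!}\sup_{0<r<r_0}(r_0-r)^k\max_{|j|=k}\|\partial^jZ\|_r<\infty .
\]
Take $|j|=k$ and $\varepsilon=(r_0-r)/(k+2)$. Using the Leibniz formula and the bounds $|\partial^ja_i|\leq C_a^{|j|+1}|j|!$, we get
\[
M_{k+1}\leq CM_k+CC_ar_0\sum_{i=0}^{k+1}(C_ar_0)^iM_{k+1-i}.
\]
For small $r_0$, the term $i=0$ is absorbed, and $M_{k+1}\leq C'\max_{i\leq k}M_i$. The lemma follows.
\end{proof}

\begin{Theorem}\label{linthm}
Under the assumptions of Theorem \ref{main}, there exist $N$ and $K$ with the following property. For all $W^0\in\VV$, $(f,g,h)\in\mathcal{Y}_\gamma$ and $e\in H^1_\gamma(\R^N)$, the system \eqref{lin} with initial state $W^0$ and
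\[
v(t)=\chi(t)\sum_{j,k=1}^NK_{jk}\big(\ell_k(u,\xi)+e_k\big)(t-t_0)\,v_j
\]
has a unique strong solution, and
\begin{equation}\label{est}
\|(u,p,\xi)\|_{\mathcal{X}_\gamma}\leq C\big(\|W^0\|_\VV+\|(f,g,h)\|_{\mathcal{Y}_\gamma}+\|e\|_{H^1_\gamma}\big).
\end{equation}
\end{Theorem}

\begin{proof}
\emph{Step 1: the sensors.} By Propositions \ref{known} and \ref{weyl}, Theorem \ref{abs} applies with $\mathcal{U}=\operatorname{span}(v_k)$. It provides $V$. The control acts instantaneously on the state through the finite-dimensional space $\mathcal{Z}=(I-\PP)\mathbb{D}V\R^m$, so we select sensors that do not see $\mathcal Z$. Let $\phi_k\in\mathcal{H}$ represent the form $\ell_k$, and set
\[
\mathcal{S}=\{\PP\phi\ ;\ \phi\in\operatorname{span}(\phi_k),\ \phi\perp\mathcal{Z}\}.
\]

We check (H4). Let $z$ and $a$ be as in (H4), with $z(1)\perp\mathcal{S}$. On $\operatorname{span}(\phi_k)$, the form $(z(1),\cdot)$ vanishes on the common kernel of the forms $(Z,\cdot)$, $Z\in\mathcal{Z}$. As $\mathcal{Z}$ is finite-dimensional, there is $Z\in\mathcal{Z}$ such that
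\[
W^1=z(1)+Z=(w,\xi_1,\xi_2)
\]
is annihilated by all the $\ell_k$. The sensors span a dense subspace, so $\xi_1=0$, and then $w=0$ in $\mathcal{O}$.

We claim that $w=0$ in $\Omega$. This is clear if $\mathcal{O}=\Omega$, so suppose that $w^S$ is analytic. An element of $\mathcal{Z}$ is orthogonal to $\HH$. Its displacement is therefore zero, and its velocity is a gradient. This velocity is also divergence free, hence harmonic. Let $(u,\xi)$ be the first two components of $z(t)+(I-\PP)\mathbb{D}Va(t)$. By approximation with regular data, they satisfy the first line of \eqref{lin} with $f=0$, in the sense of distributions. Lemmas \ref{euler} and \ref{ana} give local analytic bounds for $u+\Lambda\xi$, uniformly for almost all $t$ near $1$. These bounds persist when we subtract the velocity of $(I-\PP)\mathbb{D}Va(t)$, which stays in a bounded set of harmonic fields. Since $z\in C([0,1];\HH)$, we can let $t\to1$. We find that $w=w+\Lambda\xi_1$ is analytic in the connected set $\Omega$, which proves the claim.

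The elements of $\HH$ and those of the range of $\mathbb{D}$ satisfy $(w-\xi_2e_3)\cdot n=0$ on $\Gamma(\eta^S)$. So does $W^1$, and hence $\xi_2=0$. Thus $z(1)=\PP W^1=0$, and (H4) holds.

Theorem \ref{abs} now gives $\varphi_j=\PP\phi^j$, with $\phi^j\in\operatorname{span}(\phi_k)$ and $\phi^j\perp\mathcal{Z}$. If $v(t)$ is in the range of $V$, then $(W(t),\phi^j)=(z(t),\varphi_j)$ by Proposition \ref{known}(ii). We define $N$ and $K$ by expanding the $\phi^j$ on the $\phi_k$, and the columns of $V$ on the $v_k$.

\smallskip
\emph{Step 2: the estimate.} Subtracting the lifting of Proposition \ref{known}(iv) changes $f$, $h$ and $e$ by terms bounded by the right-hand side of \eqref{est}. We may thus assume $W^0=0$ and $g=0$. The problem then has the form \eqref{cl}. Theorem \ref{abs} bounds $z$ in $L^2_\gamma(\HH)$ and $v$ in $H^1_\gamma(\UU)$, with $v(0)=0$. The function $\widetilde W=W-\mathbb{D}v=z-\PP\mathbb{D}v$ is bounded in $L^2_\gamma(\HH)$ and solves
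\[
\widetilde W'=A_S\widetilde W+\PP\big((f,0,h)+\lambda_0\mathbb{D}v-\mathbb{D}v'\big),\qquad\widetilde W(0)=0.
\]
Maximal regularity for $A_S-\mu$, with $\mu$ large, bounds it in $L^2_\gamma(\mathcal{D}(A_S))\cap H^1_\gamma(\HH)$. The pressure gradient is then bounded by the equation, and \eqref{est} follows.
\end{proof}

\section{Fixed point}\label{s5}
\subsection{Proof of Theorem \ref{main}}
Take $N$ and $K$ from Theorem \ref{linthm}. For $Z$ in the closed ball of radius $r$ of $\mathcal{X}_\gamma$, let $\Xi(Z)$ be the solution given by that theorem with initial state $W^0$ and
\[
(f,g,h)=\mathcal{G}(Z),\qquad e=(\rho_k(Z))_{k\leq N}.
\]
By Proposition \ref{known}(i) and Lemma \ref{euler}, the fixed points of $\Xi$ are exactly the solutions of \eqref{sys}, \eqref{bc}, \eqref{fb} in this ball. The same results and \eqref{est} give, for small $r$,
\[
\|\Xi(Z)\|_{\mathcal{X}_\gamma}\leq C\|W^0\|_\VV+Cr\|Z\|_{\mathcal{X}_\gamma},\qquad\|\Xi(Z)-\Xi(Z')\|_{\mathcal{X}_\gamma}\leq Cr\|Z-Z'\|_{\mathcal{X}_\gamma}.
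\]
Choose $r$ with $Cr\leq1/2$, and set $R=r/(2C)$. If $\|W^0\|_\VV\leq R$, then $\Xi$ is a strict contraction of the ball. Its unique fixed point satisfies $\|Z\|_{\mathcal{X}_\gamma}\leq2C\|W^0\|_\VV$. \qed

\subsection{Proof of Theorem \ref{ns}}
Here $\mathcal{H}=[L^2(\Omega)]^3$ and $\PP=P_0$. The operator $A_S=-P_0L^S$ is the Oseen operator with Dirichlet conditions, and $\mathbb{D}v$ is the lifting of the Dirichlet datum $\MM v$ by the Oseen system shifted by $\lambda_0$. Items (ii) and (iii) of Proposition \ref{known} are classical in this setting \cite{Ray07,BT11}. Item (iv) reduces to $\VV=[\HH,\mathcal{D}(A_S)]_{1/2}$. Item (i) holds with $\mathcal{G}(u)=-(u\cdot\nabla)u$, by the inequality $\|(u\cdot\nabla)u'\|_{L^2}\leq C\|u\|_{H^1}\|u'\|_{H^2}$. The measurements are linear, so $\Lambda=0$ and $\rho_k=0$.

The proof of Proposition \ref{weyl} applies with the plate terms deleted and $w^\partial=0$. Lemma \ref{ana} is unchanged. In Step 1 of the proof of Theorem \ref{linthm}, the identity $w=0$ already means $W^1=0$. Step 2 and the fixed point above then give the result. \qed

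\end{document}
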